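# THE EXACT TOLERANCE FOR CONTINUOUS APPROXIMATE SOLUTION MAPS OF MULTIVALUED QUASIEQUILIBRIUM PROBLEMS WITH EQUI-LOCALLY CONNECTED FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

For six multivalued quasiequilibrium problems in metric spaces we ask when some multifunction lying between the solution map and the ε-solution map is both lower and upper semicontinuous at every parameter. We assume continuous data, a connected and locally path connected parameter space, and continuously varying, compact, equi-locally connected feasible sets. No convexity or monotonicity is assumed. We give a minimax formula for a threshold ε\* such that a multifunction of this kind exists for ε > ε\* and does not exist for ε < ε\*. For compact-valued data, ε\* = 0 if and only if all components of the solution sets are essential. Applications to quasivariational inequalities, fixed points and vector optimization are given.

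Keywords: Lower and upper semicontinuity; ε-solutions; Quasiequilibrium problems; Essential components; Multivalued selections; Quasivariational inequalities; ε-fixed points

## 1. INTRODUCTION AND PRELIMINARIES

The solution map $S$ of a parametric equilibrium problem often fails to be lower semicontinuous. Anh and Khanh [2] showed that approximate solutions repair this in part. By their Theorems 2.1 and 2.2, the map $\widetilde{S^\varepsilon}$, equal to $S$ at a reference parameter $p_0$ and to the ε-solution map $S^\varepsilon$ elsewhere, is lower semicontinuous at $p_0$. By their Theorems 3.1 and 3.3, $S^\varepsilon$ is upper semicontinuous. In general neither map has both properties, and the first one depends on $p_0$.

Continuity of $S^\varepsilon$ itself was later obtained under convexity and concavity assumptions, see e.g. [1, 3, 11]. Without such assumptions, Feinstein [5] obtained for Nash games a map with open graph and another with closed graph, and recovered the exact equilibria as an iterated limit.

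In this note we determine for which tolerances a *single* multifunction $\Sigma$ with $S\subseteq\Sigma\subseteq S^\varepsilon$ has *both* semicontinuity properties at *all* parameters. Only the threshold value itself is left undecided. We use the hypotheses of the four theorems of [2] just mentioned, at all parameters and tolerances. We add metrizability, connectedness and local path connectedness of the parameter space, and condition (A4) below. In this setting the lower semicontinuity theorems of [2] follow from the local part of our result.

The closest earlier result we know is the theorem of Nepomnyashchii [13] on continuous multivalued selections of maps with connected, equi-locally connected values; see also [7]. It essentially covers connected solution sets and one fixed ε. Our conditions are necessary as well as sufficient, they allow disconnected sets, and our maps are jointly continuous in the tolerance and the parameter.

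Several ideas are borrowed. Essential components are due to Kinoshita [9], and our condition on them is a form of Whyburn's quasi-openness [17]. Lifting of trees comes from the theory of light open maps [4]. The link between local minima and lower semicontinuity of level sets is due to Zang and Avriel [18].

Throughout, $X$ and $P$ are metric spaces, $P$ is connected and locally path connected, and $Y$ is a vector space with an invariant linear metric. All metrics are denoted by $d$, products carry the maximum metric, and $H$ is the Hausdorff distance. The parameter $p\in P$ stands for the triple $(\lambda,\mu,\eta)$ of [2]. A multifunction is *continuous* if it is lower semicontinuous (lsc) and upper semicontinuous (usc). For nonempty compact values this is continuity with respect to $H$.

Let $K,G:X\times P\to2^X$ and $F:X\times X\times P\to 2^Y$ have nonempty values. Let $C\ne Y$ be closed with nonempty interior. Put
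$$D=Y\setminus-\mathrm{int}\,C,\qquad E(p)=\{x: x\in \mathrm{cl}K(x,p)\},\qquad Z=\{(p,x):x\in E(p)\}.$$
For $T\subseteq Z$ write $T(p)=\{x:(p,x)\in T\}$. Consider the relations
$$(\mathrm R_1)\quad F(x^*,y,p)\cap D\neq\emptyset,\qquad\qquad (\mathrm R_2)\quad F(x^*,y,p)\subseteq D .$$
For $i=1,2$, the problems of [2] ask for $x\in E(p)$ such that $(\mathrm R_i)$ holds

(WQEP$_i$) for every $y\in K(x,p)$, with some $x^*\in G(x,p)$ depending on $y$;

(MQEP$_i$) for every $y\in K(x,p)$, with one $x^*\in G(x,p)$ independent of $y$;

(SQEP$_i$) for all $y\in K(x,p)$ and all $x^*\in G(x,p)$.

The ε-solutions of type 1 and of type 2 are obtained by replacing $D$ with $\{e: d(e,D)\le\varepsilon\}$ and with $D+\{e:d(e,0)\le\varepsilon\}$, respectively. We fix any one of the six problems and either type. Its solution set is $S(p)$ and its ε-solution set is $S^\varepsilon(p)$. As in [2], we suppose that $S(p)\ne\emptyset$ for all $p$.

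**Definition 1.1** A *continuous ε-solution map* is a continuous multifunction $\Sigma:P\to2^X$ with $S(p)\subseteq\Sigma(p)\subseteq S^\varepsilon(p)$ for all $p$.

Let $f(x^*,y,p)$ be the infimum (for $i=1$) or the supremum (for $i=2$) of $d(\cdot,D)$ over $F(x^*,y,p)$. Our assumptions are the following.

(A1) $K$ and $G$ are continuous with compact values.

(A2) $f:X\times X\times P\to[0,\infty]$ is continuous.

(A3) $E$ is continuous with compact values.

(A4) $E$ is *equi-locally connected*: for each $(p_0,x_0)\in Z$ and each neighborhood $B$ of $x_0$, there are neighborhoods $V$ of $p_0$ and $U$ of $x_0$ such that, for $p\in V$, any two points of $E(p)\cap U$ are joined by a path in $E(p)\cap B$.

**Remark 1.1**

(a) The hypotheses of the lower and upper semicontinuity theorems of [2], imposed at all parameters and tolerances, imply (A1)–(A3). Indeed, their conditions on $F$ give $f\le\varepsilon$ near each point where $f<\varepsilon$, and $f\ge\varepsilon$ near each point where $f>\varepsilon$.

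(b) (A4) holds if the sets $E(p)$ are convex subsets of a normed space. It also holds if $E$ is constant, compact and locally connected, since such a set is locally path connected. Proposition 4.1 gives another sufficient condition.

For the weak, middle and strong problems, respectively, define the *gap function*
$$g(p,x)=\max_y\min_{x^*}f,\qquad \min_{x^*}\max_y f,\qquad \max_y\max_{x^*}f,$$
where $y\in K(x,p)$ and $x^*\in G(x,p)$. Under (A1) and (A2), Berge's maximum theorem shows that $g:P\times X\to[0,\infty]$ is continuous. Put $L^a(p)=\{x\in E(p):g(p,x)\le a\}$. The definitions give, for both types,
$$S(p)\subseteq L^0(p),\qquad \{x\in E(p):g(p,x)<\varepsilon\}\subseteq S^\varepsilon(p)\subseteq L^\varepsilon(p).\tag{1}$$

**Definition 1.2** A *tree at $p$* is a continuous map $\pi:\Theta\to P$ with $\pi(o)=p$, where $\Theta$ is a finite connected graph without cycles, viewed as a compact space, and $o$ is a vertex. A *lift of $\pi$ from $x\in E(p)$* is a continuous $\xi:\Theta\to X$ with $\xi(o)=x$ and $\xi(t)\in E(\pi(t))$ for all $t$. Its *level* is $\max_t g(\pi(t),\xi(t))$.

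Let $v(\pi,x)$ be the infimum of the levels of such lifts, with $\inf\emptyset=\infty$. Put
$$\gamma(p,x)=\sup_{\pi\text{ a tree at }p}v(\pi,x),\qquad \varepsilon^*=\sup_{p\in P}\ \sup_{x\in S(p)}\gamma(p,x).\tag{2}$$

Clearly $\gamma\ge g$ on $Z$. A *continuum* is a nonempty compact connected set. We use four classical facts.

(F1) The subcontinua of a compact metric space form a compact space under $H$ [8]. Under (A3), $E$ maps compact sets to compact sets and $Z$ is closed.

(F2) (Michael [12, Theorem 1.2], case $n=0$.) Let $W$ be completely metrizable and let $\Phi:[0,1]\to2^W$ be lsc with nonempty, closed, path connected values. Suppose that each neighborhood $O$ of a point of $\bigcup_t\Phi(t)$ contains a neighborhood $O'$ of that point such that, for all $t$, any two points of $\Phi(t)\cap O'$ are joined by a path in $\Phi(t)\cap O$. Then $\Phi$ has a continuous selection with any prescribed values in $\Phi(0)$ and $\Phi(1)$.

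(F3) (Existence of order arcs [8, Section 14].) If a continuum $Q$ has more than one point and $z\in Q$, then $Q$ is an $H$-limit of proper subcontinua containing $z$.

(F4) (Whitney [16].) There is an $H$-continuous function $w$ on the continua in $X$, with values in $[0,\frac12]$, such that $w(\{x\})=0$ and $w(Q')<w(Q)$ whenever $Q'\subsetneq Q$. One may take
$$w(Q)=\sum_{n\ge2}2^{-n}\max_{x_1,\dots,x_n\in Q}\ \min_{i\ne j}\ \min\{1,d(x_i,x_j)\}.$$

Section 2 proves that $\varepsilon^*$ is the exact threshold. Section 3 characterizes the case $\varepsilon^*=0$, and removes (A3) and (A4) when $X$ is compact and locally connected and feasibility is also approximate. Section 4 contains applications.

## 2. THE THRESHOLD FOR CONTINUITY OF THE ε-SOLUTION MAPS

In this section (A1)–(A4) are in force. We first study the sets $\{\gamma\le a\}$. From them we construct a function with no local minima of finite positive value. Its level sets will be the required maps.

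**Lemma 2.1** *Let $p_n\to p$, let $Q\subseteq E(p)$ be a continuum, and let $x_n,z_n\in E(p_n)$ converge to $x,z\in Q$. Then for large $n$ there are continua $Q_n\subseteq E(p_n)$, containing $x_n$ and $z_n$, such that $Q_n\to Q$.*

**Proof** Fix $r>0$. There is $\delta\in(0,r)$ such that, for large $n$, any two points of $E(p_n)$ at distance less than $3\delta$ are joined in $E(p_n)$ by a path of diameter less than $r$. Otherwise a sequence of offending pairs would converge to a single point of $E(p)$, contradicting (A4).

As $Q$ is a continuum, it contains points $x=y_0,y_1,\dots,y_k=z$, $k\geq1$, with consecutive distances less than $\delta$, such that each point of $Q$ is within $\delta$ of some $y_j$. For large $n$ choose $y_j^n\in E(p_n)$ with $d(y_j^n,y_j)<\delta$, $y_0^n=x_n$ and $y_k^n=z_n$. Join consecutive points by paths as above. Their union is a continuum within Hausdorff distance $2r$ of $Q$. Since $r$ is arbitrary, the lemma follows. ∎

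**Lemma 2.2** *Let $(p_0,x_0)\in Z$ and $g(p_0,x_0)<c$. Then $(p_0,x_0)$ has an open neighborhood $V\times U$, called a $c$-box, such that*

(i) *$E(p)\cap U\neq\emptyset$ for all $p\in V$;*

(ii) *each path $\pi:[0,1]\to V$ has a lift of level less than $c$ with any prescribed end points in $E(\pi(0))\cap U$ and $E(\pi(1))\cap U$.*

**Proof** Choose an open neighborhood $V\times B$ of $(p_0,x_0)$ on which $g<c$. By (A3) and (A4), we can shrink $V$ and choose $U\subseteq B$ so that, for $p\in V$, the set $E(p)\cap U$ is nonempty and lies in one path component $E_B(p)$ of $E(p)\cap B$. By (A4), the path components of $E(p)\cap B$ are relatively open. Hence $E_B(p)$ is a component of $E(p)\cap B$ and is closed in it.

The map $E_B$ is lsc on $V$. Indeed, let $x\in E_B(p)$ and $p_n\to p$. Join $x$ to a point $z\in E(p)\cap U$ by a path with image $Q\subseteq E(p)\cap B$. Choose $x_n,z_n\in E(p_n)$ tending to $x,z$, and take $Q_n$ from Lemma 2.1. For large $n$ we have $Q_n\subseteq B$ and $z_n\in U$, so $x_n\in E_B(p_n)$.

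The set $W=\{(t,x):x\in E(\pi(t))\cap B\}$ is open in the compact graph of $E\circ\pi$, hence completely metrizable. The map $\Phi(t)=\{t\}\times E_B(\pi(t))$ satisfies the hypotheses of (F2). The last of them follows from (A4), since a path in $E(p)\cap B$ that starts in $E_B(p)$ stays there. A selection of $\Phi$ gives the lift. ∎

**Lemma 2.3** *For a tree $\pi$ at $p$, the set $\{x\in E(p):v(\pi,x)<c\}$ is open and closed in $\{x\in E(p):g(p,x)<c\}$.*

**Proof** Let $V\times U$ be a $c$-box with $p\in V$, and let $x,y\in E(p)\cap U$. It suffices to show that $v(\pi,x)<c$ implies $v(\pi,y)<c$.

Take a lift $\xi$ from $x$ of level less than $c$. Each edge at the root has an initial segment on which $(\pi,\xi)$ stays in $V\times U$. By Lemma 2.2, we can replace $\xi$ on each such segment by a lift from $y$ with the same final point and level less than $c$. ∎

**Definition 2.1** Let $0\le a<\infty$. A closed set $T\subseteq Z\cap\{g\le a\}$ is *$a$-persistent* if the following holds. Whenever $(p,x)\in T$ and $p_n\to p$, there are, along a subsequence, points $z_n\in T(p_n)$ converging to a point of the component of $x$ in $L^a(p)$.

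**Lemma 2.4** *The set $T^a=\{(p,x)\in Z:\gamma(p,x)\le a\}$ is $a$-persistent.*

**Proof** *Step 1: $T^a$ is closed.* Let $(p_n,x_n)\in T^a$ tend to $(p,x)$. Let $\pi$ be a tree at $p$ and let $c>a$. For large $n$ there are paths $\sigma_n:[0,1]\to P$ from $p_n$ to $p$, with diameters tending to $0$.

Attaching $\pi$ to the end of $\sigma_n$ gives a tree at $p_n$. It has a lift $\xi_n$ from $x_n$ of level less than $a+1/n$. By (F1), along a subsequence, $\xi_n([0,1])$ converges to a continuum $Q\subseteq L^a(p)$ containing $x$, and $\xi_n(1)\to y\in Q$.

For large $n$ we have $v(\pi,\xi_n(1))<c$. Lemma 2.3 gives first $v(\pi,y)<c$ and then, as $Q$ is connected, $v(\pi,x)<c$. Thus $\gamma(p,x)\le a$.

*Step 2.* Let $(p,x)\in T^a$ and let $\sigma:[0,1]\to P$ be a path from $p$ to $q$. Let $\Gamma$ be the component of $(0,x)$ in the compact set $\{(t,y):y\in L^a(\sigma(t))\}$. We claim that the compact set $M=\{y:(1,y)\in\Gamma\}$ meets $T^a(q)$.

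Suppose not. For each $y\in M$ there are a tree $\pi_y$ at $q$ and a number $c_y>a$ with $v(\pi_y,y)\ge c_y$. By Lemma 2.3 this inequality holds on a neighborhood of $y$ in $E(q)$. Compactness gives trees $\pi_1,\dots,\pi_k$ at $q$, a number $c>a$ and a neighborhood $O$ of $M$ in $E(q)$ such that
$$\text{each } y\in O\text{ satisfies } v(\pi_j,y)\ge c\text{ for some }j.\tag{3}$$
If $M=\emptyset$, take $k=0$ and $O=\emptyset$.

Attach all the $\pi_j$ to the end of $\sigma$. The resulting tree has lifts $\xi_n$ from $x$ of level less than $a+1/n$. Along a subsequence, the graphs of $\xi_n|_{[0,1]}$ converge to a continuum, which must lie in $\Gamma$, and $\xi_n(1)$ converges to a point of $M$. So $\xi_n(1)\in O$ for large $n$. But $v(\pi_j,\xi_n(1))<a+1/n$ for every $j$, which contradicts (3).

*Step 3.* Let $(p,x)\in T^a$ and $p_n\to p$. Apply Step 2 to paths from $p$ to $p_n$ with diameters tending to $0$. The projections to $X$ of the resulting sets $\Gamma$ are continua containing $x$ and points $z_n\in T^a(p_n)$. Along a subsequence these continua converge to a continuum in $L^a(p)$ containing $x$, and $z_n$ converges to one of its points. ∎

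The next lemma is the main construction. For a continuous $u:Z\to[0,\infty]$ and a set $T\subseteq Z$, define the *barrier*
$$b(p,x)=\inf\Big\{\max_Q u(p,\cdot)\ :\ Q\subseteq E(p)\text{ a continuum},\ x\in Q,\ Q\cap T(p)\ne\emptyset\Big\}.$$

**Lemma 2.5** *Let $\beta:Z\to[0,\infty]$ be continuous, with $\beta\ge b$ on $Z$ and $\beta=0$ on $T$. For each $\kappa>0$ there is a continuous $h:Z\to[0,\infty]$ such that $u\le h\le(1+\kappa)\beta$ and the map*
$$(t,p)\mapsto\{x\in E(p):h(p,x)\le t\}\tag{4}$$
*is continuous on $(0,\infty)\times P$.*

**Proof** For a continuum $Q\subseteq E(p)$ put
$$J(p,Q)=\big(1+\kappa w(Q)\big)\max\Big\{(1+\kappa)\min_Q\beta(p,\cdot),\ \max_Qu(p,\cdot)\Big\},$$
and define
$$h(p,x)=\min\{J(p,Q):Q\text{ a continuum},\ x\in Q\subseteq E(p)\}.$$
The function $J$ is jointly continuous. By (F1), the minimum is attained and $h$ is lower semicontinuous. Lemma 2.1, applied to a minimizing continuum with $z_n=x_n$, shows that $h$ is upper semicontinuous. Since $u\le b\le\beta$, we have $J(p,\{x\})=(1+\kappa)\beta(p,x)$. Hence $u\le h\le(1+\kappa)\beta$.

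We claim that if $0<h(p,x)<\infty$, then $x$ is not a local minimizer of $h(p,\cdot)$ on $E(p)$. Let $Q$ attain $h(p,x)$.

Suppose first that $Q=\{x\}$. Then $0<\beta(p,x)<\infty$. As $b\le\beta$, some continuum $Q'\subseteq E(p)$ contains $x$, meets $T(p)$, and satisfies
$$(1+\kappa/2)\max_{Q'}u(p,\cdot)<(1+\kappa)\beta(p,x).$$
Since $\min_{Q'}\beta(p,\cdot)=0$ and $w\le\frac12$, we get $J(p,Q')<h(p,x)$, which is impossible.

So $Q$ has more than one point. Let $z$ minimize $\beta(p,\cdot)$ on $Q$. By (F3) there are proper subcontinua $Q_n\to Q$ containing $z$. Passing from $Q$ to $Q_n$ leaves the minimum of $\beta$ unchanged, does not increase the maximum of $u$, and strictly decreases $w$. As $0<J(p,Q)<\infty$, it follows that $J(p,Q_n)<J(p,Q)$. Choose $x_n\in Q_n$ with $x_n\to x$. Then $h(p,x_n)<h(p,x)$, which proves the claim.

The map (4) has closed graph and is contained in the usc compact-valued map $E$, so it is usc. Now let $h(p,x)\le t$ and let $O$ be an open set containing $x$. By the claim, some $x'\in O\cap E(p)$ has $h(p,x')<t$. If $(t_n,p_n)\to(t,p)$, choose $x_n'\in E(p_n)$ tending to $x'$. For large $n$ we have $x_n'\in O$ and $h(p_n,x_n')<t_n$. Thus (4) is lsc. ∎

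**Lemma 2.6** *Let $T\neq\emptyset$ be $a$-persistent. Then there is a continuous $h:Z\to[0,\infty]$ such that $h=0$ on $T$, $h\ge2(g-a)_+$, and (4) is continuous on $(0,\infty)\times P$.*

**Proof** Take $u=2(g-a)_+$. We first show that
$$b(p_n,x_n)\to0\quad\text{whenever }Z\ni(p_n,x_n)\to(p,x)\in T.\tag{5}$$
Let $Q$ be the component of $x$ in $L^a(p)$. Every subsequence has a further subsequence along which some points $z_n\in T(p_n)$ converge to a point of $Q$. For the continua $Q_n$ of Lemma 2.1,
$$b(p_n,x_n)\le\max_{Q_n}u(p_n,\cdot)\to\max_Qu(p,\cdot)=0.$$
This proves (5). In particular, $b=0$ on $T$.

By Lemma 2.5, it remains to find a continuous $\beta\ge b$ vanishing on $T$. Using an increasing homeomorphism $[0,\infty]\to[0,1]$, we may regard $b$ as $[0,1]$-valued. For $\zeta\in Z$ put
$$\beta(\zeta)=\sup_{\zeta'\in Z\setminus T}b(\zeta')\Big(1-\frac{2d(\zeta,\zeta')}{d(\zeta',T)}\Big)_+,$$
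with $\sup\emptyset=0$. Then $b\le\beta\le1$. A term can be nonzero only if
$$d(\zeta,\zeta')<d(\zeta,T)<\tfrac32\,d(\zeta',T).$$
The first inequality and (5) show that $\beta$ vanishes and is continuous at each point of $T$. The second shows that $\beta$ is $(3/s)$-Lipschitz on $\{d(\cdot,T)>s\}$ for each $s>0$. So $\beta$ is continuous. ∎

**Theorem 2.1** *Assume* (A1)–(A4).

(i) *If $\varepsilon>0$ and $\Sigma:P\to2^X$ is continuous with $\emptyset\ne\Sigma(p)\subseteq S^\varepsilon(p)$ for all $p$, then $\gamma(p,x)\le\varepsilon$ whenever $x\in\Sigma(p)$.*

(ii) *If $0\le a<\infty$ and $T^a\ne\emptyset$, then there is a continuous $\Sigma:(a,\infty)\times P\to2^X$, with nonempty compact values and nondecreasing in its first argument, such that*
$$\{x\in E(p):\gamma(p,x)\le a\}\subseteq\Sigma(\varepsilon,p)\subseteq S^\varepsilon(p)\qquad(\varepsilon>a,\ p\in P).$$

**Proof** (i) Passing to closures, we may assume that $\Sigma$ is $H$-continuous with compact values $\Sigma(p)\subseteq L^\varepsilon(p)$. Let $\pi:\Theta\to P$ be a tree at $p$, let $x\in\Sigma(p)$ and let $c>\varepsilon$.

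The compact set $\{(\pi(t),y):t\in\Theta,\ y\in\Sigma(\pi(t))\}$ is covered by $c$-boxes. So there is $\delta>0$ such that every $\delta$-ball of $P\times X$ centered in this set lies in a $c$-box. Subdivide $\Theta$ so that $\pi$ and $\Sigma\circ\pi$ vary by less than $\delta$ on each edge.

Starting with $x$ at the root and moving outward, choose $x_t\in\Sigma(\pi(t))$ at each vertex $t$ so that adjacent choices are less than $\delta$ apart. This is possible because $\Theta$ has no cycles. By Lemma 2.2, each edge has a lift of level less than $c$ between the chosen points. Hence $v(\pi,x)<c$, and $\gamma(p,x)\le\varepsilon$.

(ii) By Lemma 2.4, Lemma 2.6 applies to $T^a$. With the resulting $h$, put
$$\Sigma(\varepsilon,p)=\{x\in E(p):h(p,x)\le\varepsilon-a\}.$$
This map is continuous, compact-valued and nondecreasing in ε, and it contains $T^a(p)$. At its points $g\le a+(\varepsilon-a)/2<\varepsilon$, so it lies in $S^\varepsilon(p)$ by (1). By continuity, the set where $\Sigma$ is nonempty is open and closed in the connected space $(a,\infty)\times P$. Since $T^a\neq\emptyset$, it is the whole space. ∎

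We arrive at the main result.

**Theorem 2.2** *Assume* (A1)–(A4), *and let $\varepsilon^*\in[0,\infty]$ be given by* (2).

(i) *For $0<\varepsilon<\varepsilon^*$ there is no continuous ε-solution map.*

(ii) *For every $\varepsilon>\varepsilon^*$ there is a continuous ε-solution map $\Sigma(\varepsilon,\cdot)$. These maps can be chosen compact-valued, nondecreasing in ε and jointly continuous on $(\varepsilon^*,\infty)\times P$.*

(iii) *For every $p_0\in P$ and $\varepsilon>0$, there is a continuous ε-solution map on a neighborhood of $p_0$.*

**Proof** Assertions (i) and (ii) follow from Theorem 2.1, with $a=\varepsilon^*$ in (ii).

For (iii), cover the compact set $\{p_0\}\times L^0(p_0)$ by finitely many $(\varepsilon/2)$-boxes $V_j\times U_j$ with $p_0\in V_j$. Since $L^0$ is usc, $p_0$ has a connected open neighborhood $V\subseteq\bigcap_jV_j$ with $L^0(V)\subseteq\bigcup_jU_j$.

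Let $\pi$ be a tree in $V$ at $p$, and let $x\in S(p)$. Then $x\in U_j$ for some $j$. Choose the values at all other vertices in the same $U_j$, and lift each edge by Lemma 2.2. This gives $v(\pi,x)<\varepsilon/2$. So the threshold of the problem restricted to $V$ is at most $\varepsilon/2$, and (ii) applies. ∎

**Remark 2.1** Under (A1)–(A4), assertion (iii) contains the conclusions of Theorems 2.1 and 2.2 of [2]. Indeed, each point of $S(p_0)$ is approached by points of $\Sigma(p)\subseteq S^\varepsilon(p)$ as $p\to p_0$.

In all examples $Y=R$, $C=R_+$ and $G(x,p)=\{x\}$. Any continuous function $g\ge0$ is then a gap function, namely that of $F(x,y,p)=\{-g(p,x)\}$. The following example shows that trees cannot be replaced by paths in (2).

**Example 2.1** Let $P$ be the tripod of points $(i,t)$, $i\in\mathbb Z/3\mathbb Z$, $t\in[0,1]$, with the three points $(i,0)$ identified. Let $X$ be the circle $R/3\mathbb Z$ together with an isolated point $\omega$, and let $K\equiv X$. Let $N\subseteq P\times X$ consist of

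- the pairs $((i,t),j)$ with $j\in\mathbb Z/3\mathbb Z$ such that $j\ne i$ or $t\le\frac13$;
- the pairs $((i,1),x)$ with $x\in[i+1,i+2]$.

Let $T=(P\times\{\omega\})\cup\{((0,1),0)\}$. The sets $N$ and $T$ are closed and disjoint. Put $g=d(\cdot,T)/(d(\cdot,T)+d(\cdot,N))$. Then $T$ is the graph of $S$, and $g=1$ exactly on $N$.

Consider a lift from $0$ of the tree $P$ itself, rooted at $(0,1)$. If it avoided $N$, its value at the center would lie in some open arc $(i+1,i+2)$. It could not leave that arc along leg $i$, so it would meet $N$ at the end of this leg. Hence $\varepsilon^*=1$.

Now take any path starting at $(0,1)$. Put $\tau_0=0$ and $i_0=0$. Let $\tau_{l+1}$ be the first time after $\tau_l$ at which $t\ge\frac23$ on a leg $i_{l+1}\ne i_l$. There are finitely many such times.

Just after $\tau_l$, while $t\ge\frac12$, move the lift within $[i_l-\frac12,i_l+\frac12]$ to the midpoint of the unit arc between $i_l$ and $i_{l+1}$. Keep it there until $\tau_{l+1}$. After the last $\tau_l$, move it to $i_l+\frac12$ and keep it there. At every parameter $(i,t)$ on the path, the lift $x$ satisfies one of
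$$x=i\pm\tfrac12;\qquad x\in[i-\tfrac12,i+\tfrac12],\ t\ge\tfrac12;\qquad x=i+\tfrac32,\ t\le\tfrac23 .$$
These conditions define a compact set disjoint from $N$. Lifts from $\omega$ have level $0$. So formula (2), restricted to paths, gives a number less than $1$.

## 3. CONTINUITY FOR ALL TOLERANCES

A component $Q$ of $S(p)$ is called *essential* if, for each open $U\supseteq Q$, we have $S(p')\cap U\ne\emptyset$ for all $p'$ near $p$.

We shall use the condition $S=L^0$. Since $D$ is closed, it always holds for the three problems with $i=2$. It holds for $i=1$ when $F$ has compact values.

**Theorem 3.1** *Assume* (A1)–(A4) *and $S=L^0$. The following are equivalent.*

(a) *Every component of every $S(p)$ is essential.*

(b) *There is a continuous $h:Z\to[0,\infty]$ with $h\ge2g$, vanishing exactly on the graph of $S$, for which (4) is continuous on $(0,\infty)\times P$.*

(c) *A continuous ε-solution map exists for every $\varepsilon>0$.*

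(d) *$\varepsilon^*=0$.*

*In particular, all four hold if every $S(p)$ is connected.*

**Proof** Let $T$ be the graph of $S$, which is the closed set $Z\cap\{g=0\}$. We first note that (a) holds if and only if $T$ is $0$-persistent. If $Q$ is an essential component of $S(p)$ and $p_n\to p$, there are $z_n\in S(p_n)$ with $d(z_n,Q)\to0$, and a subsequence converges to a point of $Q$. If $Q$ is not essential, there are $p_n\to p$ such that all $S(p_n)$ miss a fixed neighborhood of $Q$, so persistence fails.

Now (a) implies (b) by Lemma 2.6, (b) implies (c) by (1), and (c) implies (d) by Theorem 2.2(i). If (d) holds, then $T\subseteq T^0\subseteq Z\cap\{g=0\}=T$, and Lemma 2.4 gives (a).

Finally, $S$ is usc with nonempty values, so a connected $S(p)$ is essential. ∎

Condition (a) is weaker than lower semicontinuity of $S$, and it does not make $S^\varepsilon$ itself lsc.

**Example 3.1** Let $X=P=[0,1]$, $K\equiv X$ and $F(x,y,p)=\{p(3-2x)(y-x)\}$. Then $g(p,x)=px(3-2x)$, $S(0)=X$ and $S(p)=\{0\}$ for $p>0$. So $S$ is not lsc.

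Let $0<\varepsilon<1$. Then $1\in S^\varepsilon(\varepsilon)$, while $S^\varepsilon(p)\cap[\frac12,1]=\emptyset$ for $p>\varepsilon$. Thus none of these maps $S^\varepsilon$ is lsc. Nevertheless $\varepsilon^*=0$ by Theorem 3.1.

One can, however, make the full ε-solution sets continuous by rescaling $F$.

**Corollary 3.1** *Assume* (A1)–(A4). *Let $Y$ be normed, $C$ a cone, $F$ compact-valued and every $E(p)$ connected. Then* (a) *holds if and only if there is a weight $\theta:Z\to[1,\infty)$, continuous off the graph of $S$, with the following property. When $F(x^*,y,p)$ is replaced by $\theta(p,x)F(x^*,y,p)$, the set of all ε-solutions of type 1 depends continuously on $(\varepsilon,p)\in(0,\infty)\times P$. This replacement does not change the exact solutions.*

**Proof** The set $D$ is invariant under positive scalars, so the exact solutions are unchanged. All extrema in $f$ and $g$ are attained, so the new ε-solution set is $\{x\in E(p):\theta(p,x)g(p,x)\le\varepsilon\}$. It lies between $S(p)$ and $S^\varepsilon(p)$, and so its continuity implies (a).

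Conversely, assume (a). In the proof of Lemma 2.6, with $T$ the graph of $S$, we have $b(p,x)\le\max_{E(p)}u(p,\cdot)$. The right side is finite and continuous in $p$. Replacing $\beta$ by its minimum with this function makes the function $h$ in (b) finite. Put $\theta=h/g$ off $T$ and $\theta=1$ on $T$. Then $\theta g=h$. ∎

Under a stronger condition, a continuous map can be inserted between $S^{\varepsilon/(1+\kappa)}$ and $S^\varepsilon$ for any $\kappa>0$.

**Theorem 3.2** *Assume* (A1)–(A4), *and suppose that every component of $L^\varepsilon(p)$ meets $S(p)$, for all $\varepsilon>0$ and $p\in P$. Then for each $\kappa>0$ there is a continuous compact-valued $\Sigma:(0,\infty)\times P\to2^X$ with*
$$S^{\varepsilon/(1+\kappa)}(p)\subseteq\Sigma(\varepsilon,p)\subseteq S^\varepsilon(p).$$

**Proof** Take $u=g$ and let $T$ be the graph of $S$. The hypothesis gives $b=g$. Lemma 2.5, with $\beta=g$ and $\kappa/2$ in place of $\kappa$, yields $h$ with $g\le h\le(1+\kappa/2)g$. By (1), the map
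$$\Sigma(\varepsilon,p)=\Big\{x\in E(p):h(p,x)\le\frac{1+\kappa/2}{1+\kappa}\,\varepsilon\Big\}$$
has the required properties. ∎

The next example shows that (A4) cannot be dropped from Theorem 3.1.

**Example 3.2** Let $X=P=[0,1]$ and $g(p,x)=px$. Let $K(x,0)=[0,1]$ and $K(x,p)=\{\min\{jp,1\}:j=0,1,2,\dots\}$ for $p>0$. Then (A1)–(A3) hold. The sets $S(0)=[0,1]$ and $S(p)=\{0\}$, $p>0$, are connected.

Let $\Sigma$ be a continuous ε-solution map. The set $\{p\in(0,1]:\Sigma(p)\neq\{0\}\}$ is nonempty and open, because $\Sigma$ is lsc. It is closed in $(0,1]$, because $\Sigma$ is usc and $E(p)\cap(0,p)=\emptyset$. So it contains $1$. Since $E(1)=\{0,1\}$, we get $1\in\Sigma(1)$ and $\varepsilon\ge1$.

If feasibility is also relaxed, no assumption on $E$ is needed, not even the lower semicontinuity required in [2].

**Theorem 3.3** *Assume* (A1) *and* (A2), *and let $X$ be compact and locally connected. In the definition of $S^\varepsilon(p)$, replace $x\in E(p)$ by $d(x,K(x,p))\le\varepsilon$. Then Theorems 2.1, 2.2, 3.1 and 3.2 hold without* (A3) *and* (A4), *with $X$ in place of $E(p)$ and $\max\{g(p,x),d(x,K(x,p))\}$ in place of $g(p,x)$. The exact solution map $S$ is the original one.*

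**Proof** The proofs of those theorems use only the continuity of $g$, the inclusions (1), and properties (A3) and (A4) of $E$. The new gap function is continuous and satisfies (1). The constant map $p\mapsto X$ satisfies (A3) and (A4). ∎

## 4. APPLICATIONS

In this section $G(x,p)=\{x\}$ and $F$ is single-valued and continuous. So the six problems coincide and $S=L^0$.

### 4.1. Quasivariational inequalities

Let $X$ be a compact convex subset of a Hilbert space $\mathcal H$, and let $A:X\times P\to\mathcal H$ be continuous. Consider the problem

(QVI) find $x\in K(x,p)$ such that $\langle A(x,p),y-x\rangle\ge0$ for all $y\in K(x,p)$.

**Proposition 4.1** *Let $K$ be continuous with compact convex values. Suppose that $H(K(x,p),K(x',p))\le k\|x-x'\|$ for a constant $k<1$ and all $x,x',p$. Then* (A3) *and* (A4) *hold.*

**Proof** We use the usual iteration for multivalued contractions. Let $x_0=x$, and let $x_{n+1}$ be the projection of $x_n$ onto $K(x_n,p)$. Each $x_n$ is continuous in $(p,x)$, and for $n\geq1$
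$$\|x_{n+1}-x_n\|=d(x_n,K(x_n,p))\le k\|x_n-x_{n-1}\|.$$
So the iterates converge uniformly to a continuous map $\rho(p,x)\in E(p)$, with $\rho(p,x)=x$ for $x\in E(p)$. Then $E(p)=\rho(p,X)$ gives (A3), and the paths $t\mapsto\rho(p,(1-t)x+ty)$ give (A4). ∎

**Corollary 4.1** *Let $K$ be as in Proposition 4.1. Then* (QVI) *has a continuous ε-solution map for every $\varepsilon>0$ if and only if all components of its solution sets are essential. This is the case if $K$ does not depend on $x$ and each $A(\cdot,p)$ is pseudomonotone in the sense of Karamardian.*

**Proof** Solutions exist by Schauder's theorem, applied to the projection of $x-A(x,p)$ onto $K(x,p)$. So Theorem 3.1 applies. In the pseudomonotone case $S(p)$ is convex by Minty's lemma. ∎

### 4.2. Approximate fixed points

Let $X$ be a compact convex subset of a normed space, with diameter $\Delta>0$. Let $P$ be a connected, locally path connected family of continuous maps $p:X\to X$, with the uniform metric. Take $K\equiv X$ and $g(p,x)=\|x-p(x)\|$, so that $S^\varepsilon(p)$ is the set of ε-fixed points.

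For Lipschitz maps the threshold can be computed. The upper estimate below uses the contraction argument of Goebel [6].

**Proposition 4.2** *Let $P$ be the set of all $k$-Lipschitz self-maps of $X$, where $k>0$. Then $\varepsilon^*=(1-1/k)_+\,\Delta$. For $k\le1$ the conclusion of Theorem 3.2 holds.*

**Proof** The set $P$ is convex, hence connected and locally path connected. For $0\le t<\min\{1,1/k\}$, the equation $y=(1-t)x+tp(y)$ has a unique solution $y_t(x,p)$, which is continuous in $(t,x,p)$. The map $p\mapsto y_t(X,p)$ is continuous and contains $S(p)$. Moreover,
$$g(p,y_t)=(1-t)\|x-p(y_t)\|\le(1-t)\Delta.\tag{6}$$
Theorem 2.2(i) now gives $\varepsilon^*\le(1-1/k)_+\Delta$.

Let $k>1$. Choose $x_0,x_1\in X$ and a linear functional $\ell$ of norm one with $\ell(x_1-x_0)=\Delta$. Then $s(x)=\ell(x-x_0)/\Delta$ lies in $[0,1]$ for $x\in X$. The maps
$$p_\tau(x)=x_0+\min\{1,ks(x)+\tau\}(x_1-x_0),\qquad \tau\in[0,1],$$
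form a path in $P$, and $x_0\in S(p_0)$. Along any lift $\xi$ from $x_0$, we have $ks(\xi(\tau))+\tau=1$ for some $\tau$. There $p_\tau(\xi(\tau))=x_1$ and $s(\xi(\tau))\le1/k$. So the level is at least $\ell(x_1-\xi(\tau))\ge(1-1/k)\Delta$.

Let $k\le1$. Then
$$\|x-p(y_t)\|\le g(p,x)+\|x-y_t\|=g(p,x)+t\|x-p(y_t)\|.$$
By (6), $g(p,y_t)\le g(p,x)$, and $g(p,y_t)\to0$ as $t\to1$. So the closure of $\{y_t:0\le t<1\}$ is a continuum joining $x$ to $S(p)$ within $L^{g(p,x)}(p)$. This is the hypothesis of Theorem 3.2. ∎

The next case allows disconnected fixed point sets. Its degree argument is that of Titus and Young [14].

**Corollary 4.2** *Let $X$ be a closed ball in $R^n$. Suppose that each $p\in P$ maps $X$ into $\mathrm{int}X$, is $C^1$ in $\mathrm{int}X$, and has $\det(I-p'(x))>0$ on a dense subset. Then $\varepsilon^*=0$.*

**Proof** Let $Q$ be a component of the compact set $S(p)$. Each neighborhood of $Q$ contains an open set $U\supseteq Q$ with closure in $\mathrm{int}X$ and no fixed point on its boundary.

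The Jacobian of $I-p$ is nonnegative, and it is positive at points arbitrarily near $Q$. By the inverse function theorem and Sard's theorem, $I-p$ attains in $U$ regular values arbitrarily near $0$. Hence $\deg(I-p,U,0)\ge1$, and every map close to $p$ has a fixed point in $U$. Thus $Q$ is essential, and Theorem 3.1 applies. ∎

### 4.3. Approximate vector optimization problems

Let $X=R^n$, $Y=R^m$ and $C=R^m_+$. Let $K:P\to2^X$ be continuous with nonempty compact convex values, and let $\varphi:X\times P\to R^m$ be continuous. For $F(x,y,p)=\{\varphi(y,p)-\varphi(x,p)\}$, the set $S(p)$ consists of the weakly efficient points of $\varphi(\cdot,p)$ on $K(p)$.

**Corollary 4.3** *If each coordinate of $\varphi(\cdot,p)$ is quasiconvex for every $p$, then continuous ε-solution maps exist for all $\varepsilon>0$. They can be chosen jointly continuous in $(\varepsilon,p)$.*

**Proof** By Warburton [15], the weakly efficient set of finitely many continuous quasiconvex functions on a nonempty compact convex subset of $R^n$ is connected. It is nonempty, since it contains the minimizers of the first coordinate. Apply Theorems 3.1 and 2.2(ii). ∎
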